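# Sharp Weak Convexity Bounds for μ-Cuts in Trilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Trilevel learning problems can be approximated by replacing each lower level with a polytope of $\mu$-cuts. These cuts rely on the $\mu$-weak convexity of the squared distance to an estimated lower-level solution, and they get weaker as $\mu$ grows. This paper asks how small $\mu$ can be when the estimate has error $\delta$ and is otherwise arbitrary, and answers up to absolute constants in both layers. In particular, first-layer cuts make the second layer non-convex. For a quadratic trilevel problem in dimension $m$, with domain radius $R$ and $M$ first-layer cuts of tolerance $\varepsilon_{\rm I}$, the best second-layer modulus is in the worst case
$$\Theta\Big(\frac R\delta\sqrt{\min\{m,\ M,\ s\log(e+M/s)\}}\Big),\qquad s=\frac{R^4}{\varepsilon_{\rm I}\delta^2}.$$
The upper bound extends to smooth strongly convex objectives through a sharp vector-valued Lasry–Lions theorem: every $1$-Lipschitz map $\mathbb R^d\to\mathbb R^m$ is within $\delta$ of a map whose derivative is $\sqrt{\min\{d,m\}}/\delta$-Lipschitz. This is optimal within a factor of four for all $d$ and $m$.

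## Introduction

Trilevel optimization (TLO) describes learning tasks with three nested decisions, such as tuning a hyperparameter against an adversary who anticipates training (Sato, Tanaka, and Takeda 2021). It can be written as
$$
\begin{array}{l}
\min f_1(z_1,z_2,z_3)\quad\text{s.t.}\\
\qquad z_2=\arg\min_{z_2'}f_2(z_1,z_2',z_3)\quad\text{s.t.}\\
\qquad\qquad z_3=\arg\min_{z_3'}f_3(z_1,z_2',z_3').
\end{array}\tag{1}
$$
Jiao et al. (2024) obtain a federated method for (1) from a *hyper-polyhedral approximation*. They estimate the third-level solution with $K$ communication rounds and linearize the squared distance to this estimate, which gives a first layer of $\mu$-cuts. The second level is then solved approximately subject to these cuts, and the same construction gives a second layer.

The construction assumes that the squared distances are $\mu$-weakly convex. Two questions about this assumption appear not to have been asked. 1) The right-hand side of a cut grows linearly with $\mu$, and the designer is free to choose the estimate. What is the smallest $\mu$ allowed by an estimate of given accuracy? 2) The second layer is built on the first. How does its $\mu$ depend on the number of first-layer cuts?

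We answer both questions for strongly convex lower levels. The contributions are as follows.

**1.** We determine the cost of smoothing a Lipschitz map $\mathbb R^d\to\mathbb R^m$ within a factor of four. The dimension factor is $\sqrt{\min\{d,m\}}$. The best earlier bound known to us is of order $\min\{\sqrt d,m\}$.

**2.** For a third level with Lipschitz gradient and condition number $\kappa$, the worst-case optimal first-layer modulus is $\Theta(\kappa^2R\sqrt{\min\{d,m\}}/\delta)$.

**3.** The worst-case optimal second-layer modulus grows like $\sqrt M$ up to a threshold set by the tolerance, and then like the square root of a logarithm, until the dimension caps it. The lower bounds hold for every estimate, however it is computed.

## Related Work

### Trilevel Optimization

Sato, Tanaka, and Takeda (2021) differentiate through unrolled lower levels. Jiao et al. (2023) use cutting planes in asynchronous bilevel optimization, and Jiao et al. (2024) introduce $\mu$-cuts and the two-layer approximation. An unconstrained strongly convex level with Lipschitz gradient and Hessian has a solution map with Lipschitz derivative (Chen, Sun, and Yin 2021). Linear constraints destroy this property.

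The closest work on restoring it is by Pfrommer et al. (2024), who smooth the solution maps of constrained quadratic programs. They obtain an $\Omega(1/\delta)$ lower bound from a single kink. It is matched by randomized smoothing up to dimension-dependent constants, and by a barrier method along one direction. Our results determine the dependence on the dimensions and on the number of constraints.

### Smooth Approximation

Convolution approximates a $1$-Lipschitz map on $\mathbb R^d$ within $\delta$ by a map with $O(\sqrt d/\delta)$-Lipschitz derivative (Duchi, Bartlett, and Wainwright 2012). Efficient black-box smoothers essentially cannot do better (Kornowski and Shamir 2022). For scalar functions, Lasry and Lions (1986) achieve $O(1/\delta)$, which gives $O(m/\delta)$ when applied to each of $m$ coordinates. Tsar'kov (2005) shows that some Lipschitz maps $\ell_2\to\ell_2$ cannot be uniformly approximated by maps with uniformly continuous derivative. Related obstructions go back to Nemirovskii and Semenov (1973) and Wells (1973).

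Our upper bound starts from an idea of Azagra, Le Gruyer, and Mudarra (2021), who prove Kirszbraun's theorem by writing a Lipschitz map as a partial gradient of a smooth scalar function. The new step is to average that function over its auxiliary variables. Our lower bounds use random signs in the manner of Assouad's lemma.

## Weakly Convex Residuals in Trilevel Learning

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $B_R^m$ is the closed ball of radius $R$ about $0\in\mathbb R^m$, and $\operatorname{Lip}$ is the Lipschitz constant. The letter $C$ and the symbol $\Theta$ involve only absolute constants. We identify the workers' local copies with the consensus variables.

### Residuals and μ-Cuts

Each layer has a parameter $z$ in a convex set $Z\subseteq\mathbb R^d$, a decision $x\in\mathbb R^m$, and a solution map $\phi:Z\to B_R^m$.

**I$^{\rm st}$ layer:** Here $z=(z_1,z_2)$, $x=z_3$, and $\phi_{\rm I}(z)=\arg\min_xf_3(z,x)$.

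**II$^{\rm nd}$ layer:** As in Jiao et al. (2024), $z=(z_1,z_3)$, $x=z_2$, and the $M$ first-layer cuts act as constraints:
$$\phi_{\rm II}(z)=\arg\min_x\{f_2(z,x):\ a_l^\top x+b_l^\top z\le c_l,\ l=1,\dots,M\}.\tag{2}$$
We scale the cuts so that $\|a_l\|\le1$.

**Definition 1 (Residual).** The residual of a map $\psi:Z\to\mathbb R^m$ is $h_\psi(w)=\|x-\psi(z)\|^2$, where $w=(z,x)\in Z\times B_R^m$. Its modulus $\mu(\psi)\in[0,\infty]$ is the least $\mu\geq0$ for which $h_\psi+\frac\mu2\|w\|^2$ is convex.

**Definition 2 (Optimal modulus).** For $0<\delta\le R$, a $\delta$-estimate of $\phi$ is any $\psi$ with $\|\psi-\phi\|\le\delta$ on $Z$. We write $\mu^*(\phi,\delta)$ for the infimum of $\mu(\psi)$ over all $\delta$-estimates.

Suppose that $\|w\|^2\le\alpha$ on the domain, $\psi$ is differentiable, and $\mu\ge\mu(\psi)$. The $\mu$-cut at $w'$ with tolerance $\varepsilon>0$ is
$$h_\psi(w')+\nabla h_\psi(w')^\top(w-w')\le\varepsilon+\mu(\alpha+\|w'\|^2).\tag{3}$$
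Adding more cuts cannot compensate for a large modulus.

**Proposition 1.** *If $\psi$ is a $\delta$-estimate and $\mu>0$, every point of the domain with $\|w\|^2\le\alpha-9R^2/\mu$ satisfies all the cuts (3).*

### Bounding the Modulus

**Proposition 2.** *Every differentiable $\delta$-estimate satisfies $\mu(\psi)\le6R\operatorname{Lip}(D\psi)$.*

In the other direction, $n$ orthogonal kinks cost a factor $\sqrt n$, with no regularity assumed of $\psi$. Below, $|v|$ and $v_+=\max\{v,0\}$ are taken coordinatewise.

**Proposition 3.** *Let $\delta\le R/600$, $\beta\ne0$, $|\gamma|\le3|\beta|$, and $\tau=4\delta/(|\beta|\sqrt n)$. Let $U$ and $V$ each have $n$ orthonormal columns, and let $\|x_0\|\le R/2$. Suppose that for every $v\in\{-\tau,0,\tau\}^n$ we have $z_0+Uv\in Z$ and*
$$\|\psi(z_0+Uv)-x_0-V(\gamma v+\beta|v|)\|\le\delta.\tag{4}$$
*Then $\mu(\psi)\ge\beta^2R\sqrt n/(8\delta)$.*

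Propositions 1–3 are proved in Appendix A.

### Smoothing in the Output Space

In many learning problems the parameter has far more coordinates than the quantity to be smoothed. The next theorem shows that only the smaller dimension matters.

**Theorem 1 (Optimal Smoothing).** *Let $Z\subseteq\mathbb R^d$ be any set, let $\phi:Z\to\mathbb R^m$ be $\Lambda$-Lipschitz with $\Lambda>0$, and let $\delta>0$.*

*(a) There is a $\Lambda$-Lipschitz $\psi:\mathbb R^d\to\mathbb R^m$ with $\|\psi-\phi\|\le\delta$ on $Z$ and*
$$\operatorname{Lip}(D\psi)\le\Lambda^2\sqrt{\min\{d,m\}}/\delta.$$

*(b) If $\phi(Z)$ is covered by $\mathcal N\ge2$ balls of radius $\delta/6$, there is a $2\Lambda$-Lipschitz $\psi:\mathbb R^d\to\mathbb R^m$ with $\|\psi-\phi\|\le\delta$ on $Z$ and $\operatorname{Lip}(D\psi)\le C\Lambda^2\sqrt{\log\mathcal N}/\delta$.*

*(c) For all $d$ and $m$, there is a $\Lambda$-Lipschitz map $\mathbb R^d\to\mathbb R^m$ such that every differentiable $\psi$ within $\delta$ of it has $\operatorname{Lip}(D\psi)\ge\Lambda^2\sqrt{\min\{d,m\}}/(4\delta)$.*

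Appendix B contains the proof.

## Discussion

We now apply these tools to the two layers. Let $f$ denote the objective of the layer under consideration.

**Assumption 1 (Strong convexity and Lipschitz gradient).** The function $f:\mathbb R^d\times\mathbb R^m\to\mathbb R$ is $\sigma$-strongly convex in $x$ and has an $L$-Lipschitz gradient. Put $\kappa=L/\sigma$.

**Theorem 2 (I$^{\rm st}$ Layer Modulus).** *Let $\kappa\ge4$, $Z=B^d_{R/\kappa}$, $\delta\le R/600$, and $n=\min\{d,m\}$. Then*
$$\frac{\kappa^2R\sqrt n}{512\,\delta}\le\sup_f\mu^*(\phi_{\rm I},\delta)\le\frac{6\kappa^2R\sqrt n}{\delta},$$
*where $f$ ranges over the objectives satisfying Assumption 1 with $\phi_{\rm I}(0)=0$.*

When $d\le m$, this order is attained by averaging over perturbed parameters. When $m<d$, it is attained by the mean of a Gibbs distribution, a device used for other purposes in bilevel optimization (Masiha et al. 2025).

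**Proposition 4.** *Under Assumption 1, let $\psi(z)$ be the mean of the density proportional to $\exp(-mf(z,\cdot)/(\sigma\delta^2))$. Then $\|\psi-\phi_{\rm I}\|\le\delta$ and $\operatorname{Lip}(D\psi)\le4\kappa^2\sqrt m/\delta$.*

Both results are proved in Appendix C. For the second layer we assume more smoothness, which isolates the effect of the cuts.

**Assumption 2 (Regular second level).** The Hessian of $f$ is $\rho$-Lipschitz. Problem (2) is feasible on $Z$, and $\phi_{\rm II}:Z\to B_R^m$ is $\Lambda$-Lipschitz. At each $z\in Z$, some multiplier vector of (2) has $\ell_1$-norm at most $\Gamma$, where $\Gamma=\infty$ is allowed.

See Yen (1995) for Lipschitz dependence under linear constraints. Define the *effective number of cuts* by
$$n(M,s)=\min\{M,\ s\log(e+M/s)\},\qquad n(M,\infty)=M.$$

**Theorem 3 (II$^{\rm nd}$ Layer Modulus).** *Under Assumptions 1 and 2, with $s=\max\{1,\Gamma^2/(\sigma\delta)^2\}$,*
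$$\mu^*(\phi_{\rm II},\delta)\le C\kappa^2(1+\Lambda)^2R\left(\frac\rho\sigma+\frac{\sqrt{\min\{d,\ m,\ n(M,s)\}}}{\delta}\right).$$

The proof, in Appendix D, smooths the constraint term $\sum_l\lambda_la_l$ of the optimality conditions. This term may depend on all $d$ parameters, but it takes values in a space of dimension at most $M$. This is why the output-space bounds of Theorem 1 are needed.

## Example

Theorem 3 is sharp already for a quadratic problem. Let $z_1,z_2,z_3\in\mathbb R^m$ and
$$f_2=\tfrac12\|z_2-z_1\|^2,\qquad f_3=\tfrac12\|z_3-z_2\|^2.\tag{5}$$
The true responses $z_3=z_2$ and $z_2=z_1$ are linear, so their residuals are convex. All the non-convexity below is therefore created by the cuts.

Put $r=\sqrt{\varepsilon_{\rm I}}$. At a point where $z_2-z_3=ta$ with $\|a\|=1$ and $t>0$, the first-layer cut (3), with $\mu=0$, reads
$$a^\top(z_2-z_3)\le(r^2+t^2)/(2t).$$
The right-hand side is at least $r$, and it takes every value in $[r,\infty)$ as $t$ ranges over $(0,r]$. Hence the possible first-layer constraints are exactly $z_2-z_3\in P$, where $P=\{u:a_l^\top u\le c_l,\ l\le M\}$ with $\|a_l\|=1$ and $c_l\ge r$. On $Z=B_{R/3}^m\times B_{R/3}^m$ we obtain
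$$\phi_{\rm II}(z_1,z_3)=z_3+\Pi_P(z_1-z_3)\in B_R^m,$$
where $\Pi_P$ is the Euclidean projection onto $P$.

### Worst-Case Cuts

**Theorem 4 (Exact Order).** *In problem (5), let $\sqrt{\varepsilon_{\rm I}}\le R/20$, $\delta\le R/600$, and $s=R^4/(\varepsilon_{\rm I}\delta^2)$. For all $m,M\ge1$,*
$$\sup_P\mu^*(\phi_{\rm II},\delta)=\Theta\Big(\frac R\delta\sqrt{\min\{m,\ n(M,s)\}}\Big),$$
*where $P$ ranges over all choices of at most $M$ first-layer cuts.*

### Nearly Orthogonal Cuts

The growth like $\sqrt M$ does not require adversarial directions.

**Proposition 5.** *In problem (5), suppose that $M\le m$, all singular values of $A=(a_1,\dots,a_M)$ are within $1/150$ of $1$, and $\|(c_1,\dots,c_M)\|\le R/5$. Then $\mu^*(\phi_{\rm II},\delta)\ge R\sqrt M/(64\delta)$ for every $\delta\le R/1200$.*

Both results are proved in Appendix E. Independent uniformly random normals meet the singular value condition with high probability once $m\ge CM$ (Vershynin 2012, Theorem 5.58).

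In the setting of Proposition 5, Proposition 1 shows that second-layer cuts can remove only points with
$$\|w\|^2>\alpha-576R\delta/\sqrt M.$$
This shell gets thinner as the first layer gains cuts and as the estimate becomes more accurate. Also, if an inner solver converges linearly and uniformly on $Z$, the modulus of its $K$-round output grows at least exponentially in $K$.

These facts concern the strength of the relaxation. They do not contradict the stationarity guarantee of Jiao et al. (2024), which concerns the polyhedral problem. We also do not claim that every run of their algorithm generates such cuts.

## Conclusion

We have determined, up to constants, the weak convexity that an accurate estimate can provide in each layer of a hyper-polyhedral approximation. The second-layer upper bound is an existence result, and we leave its efficient computation open.

The obstruction is tied to the form $\|x-\psi(z)\|^2$. For a $\Lambda$-Lipschitz $\phi$, the classical sup-convolution
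$$\sup_{z'\in Z}\{\|x-\phi(z')\|^2-2\Lambda^2\|z-z'\|^2\}$$
lies between $h_\phi$ and $2h_\phi$ and is $4\Lambda^2$-weakly convex. A different residual can thus avoid a growth that no choice of estimate avoids.

## Appendix A. Proofs of Propositions 1–3

For a $\delta$-estimate, $e(w)=x-\psi(z)$ has norm at most $3R$ on the domain.

**Proof of Proposition 1.** By weak convexity, the left side of (3) is at most
$$h_\psi(w)+\tfrac\mu2\|w-w'\|^2\le9R^2+\mu\|w\|^2+\mu\|w'\|^2\le\mu(\alpha+\|w'\|^2).\qquad\square$$

**Proof of Proposition 2.** Let $B=\operatorname{Lip}(D\psi)$. The first-order Taylor remainder of $e$ has norm at most $\frac B2\|w-w'\|^2$. Hence
$$
\begin{aligned}
h_\psi(w)&\ge h_\psi(w')+2e(w')^\top(e(w)-e(w'))\\
&\ge h_\psi(w')+\nabla h_\psi(w')^\top(w-w')-3RB\|w-w'\|^2.
\end{aligned}
$$
This is the first-order condition for $6RB$-weak convexity. $\square$

**Proof of Proposition 3.** Changing the signs of $V,\beta,\gamma$ together, we may assume $\beta>0$. Put
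$$p(v)=V^\top(\psi(z_0+Uv)-x_0),\qquad Q(v)=\|\psi(z_0+Uv)-x_0\|^2.$$
By (4), $Q\le(4\beta\tau\sqrt n+\delta)^2=289\delta^2$ on the grid $\{-\tau,0,\tau\}^n$.

Draw the $v_i$ independently, equal to $-\tau,0,\tau$ with probabilities $\frac14,\frac12,\frac14$. Then $\xi_i=2|v_i|/\tau-1$ are independent uniform signs. For a function $F$ on the grid, define
$$\Delta_iF=F|_{v_i=\tau}+F|_{v_i=-\tau}-2F|_{v_i=0}.$$
Conditioning on the other coordinates gives
$$\mathbb E\,\Delta_iF=4\,\mathbb E[\xi_iF].\tag{6}$$
Since $\mathbb E[\xi_i(\gamma v_i+\beta|v_i|)]=\beta\tau/2$ and $\|\xi\|=\sqrt n$, condition (4) gives
$$\mathbb E[\xi^\top p]\ge n\beta\tau/2-\delta\sqrt n=\delta\sqrt n.\tag{7}$$

Suppose $\mu=\mu(\psi)$ is finite. At $x=x_0+\frac R2Ve_i\in B_R^m$, where $e_i$ is the $i$-th basis vector,
$$h_\psi(z_0+Uv,x)=R^2/4-Rp_i(v)+Q(v).$$
Weak convexity along $Ue_i$ therefore gives $R\,\Delta_ip_i\le\mu\tau^2+\Delta_iQ$. Take expectations, sum over $i$, and use (6), (7), and $\mathbb E|\sum_i\xi_i|\le\sqrt n$:
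$$4R\delta\sqrt n\le n\mu\tau^2+4\,\mathbb E\Big[Q\sum_i\xi_i\Big]\le\frac{16\mu\delta^2}{\beta^2}+1156\,\delta^2\sqrt n.$$
Since $1156\,\delta\le2R$, the claim follows. $\square$

## Appendix B. Proof of Theorem 1

We use the following extension theorem (Wells 1973; Le Gruyer 2009). Let $E$ be a subset of a Euclidean space. Suppose that a function $F$ and a vector field $g$ on $E$ satisfy, for all $u,u'\in E$,
$$F(u')\le F(u)+\tfrac12(g(u)+g(u'))^\top(u'-u)+\tfrac\Lambda4\|u'-u\|^2-\tfrac1{4\Lambda}\|g(u')-g(u)\|^2.$$
Then there is a function $G$ on the whole space with $\operatorname{Lip}(\nabla G)\le\Lambda$ such that $G=F$ and $\nabla G=g$ on $E$.

We also use two facts about averages. Let $v$ be uniform in the unit ball of $\mathbb R^k$ and $\theta$ uniform on the unit sphere. For a locally Lipschitz $F$ and a unit vector $u$, the divergence theorem and the Cauchy–Schwarz inequality give
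$$\nabla_y\mathbb EF(y+rv)=\frac kr\,\mathbb E[\theta F(y+r\theta)],\qquad\mathbb E|u^\top\theta|\le k^{-1/2}.\tag{8}$$

**(a)** Following Azagra, Le Gruyer, and Mudarra (2021), take $E=Z\times\{0\}\subseteq\mathbb R^d\times\mathbb R^m$, $F=0$, and $g(z,0)=(0,\phi(z))$. The inner product in the extension condition vanishes, so the condition reduces to $\operatorname{Lip}(\phi)\le\Lambda$. We obtain $G(z,y)$ with $\operatorname{Lip}(\nabla G)\le\Lambda$ such that $\bar\phi(z)=\nabla_yG(z,0)$ extends $\phi$. Put $r=\delta/\Lambda$.

If $m\le d$, average over $v\in\mathbb R^m$:
$$\psi(z)=\mathbb E\,\nabla_yG(z,rv)=\frac mr\,\mathbb E[\theta\,G(z,r\theta)].$$
The first expression shows that $\psi$ is $\Lambda$-Lipschitz and within $\Lambda r=\delta$ of $\bar\phi$. The second shows that $\psi$ is continuously differentiable, with
$$D\psi(z)^\top u=\frac mr\,\mathbb E[(u^\top\theta)\nabla_zG(z,r\theta)].$$
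For a unit vector $u$, by (8), this is Lipschitz in $z$ with constant $\Lambda\sqrt m/r=\Lambda^2\sqrt m/\delta$.

If $d<m$, take the usual average $\psi(z)=\mathbb E\bar\phi(z+rv)$ with $v\in\mathbb R^d$. It is $\Lambda$-Lipschitz and within $\delta$ of $\bar\phi$. Moreover, $D\psi(z)u=\frac dr\mathbb E[(u^\top\theta)\bar\phi(z+r\theta)]$ is Lipschitz in $z$ with constant $\Lambda^2\sqrt d/\delta$.

**(b)** Put $\eta=\delta/6$, and let $T$ be the set of centers. The lemma of Johnson and Lindenstrauss (1984) gives $k\le C\log\mathcal N$ and $J:T\to\mathbb R^k$ with
$$\tfrac12\|t-t'\|\le\|J(t)-J(t')\|\le\|t-t'\|.$$
Extend $J$ to a $1$-Lipschitz map on $\mathbb R^m$, as $\phi$ was extended in (a).

Apply (a), with accuracy $\eta$, to $J\circ\phi$ on $Z$ and to the inverse of $J|_T$ on $J(T)$. This gives a $\Lambda$-Lipschitz map $\psi_1$ and a $2$-Lipschitz map $\psi_2$ with
$$\operatorname{Lip}(D\psi_1)\le\Lambda^2\sqrt k/\eta,\qquad\operatorname{Lip}(D\psi_2)\le4\sqrt k/\eta.$$
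Set $\psi=\psi_2\circ\psi_1$. Given $z\in Z$, choose $t\in T$ within $\eta$ of $\phi(z)$. Then $\|\psi_1(z)-J(t)\|\le2\eta$, so
$$\|\psi(z)-\phi(z)\|\le4\eta+\|\psi_2(J(t))-t\|+\eta\le\delta.$$
The chain rule gives $\operatorname{Lip}(D\psi)\le\Lambda^2\operatorname{Lip}(D\psi_2)+2\operatorname{Lip}(D\psi_1)\le36\Lambda^2\sqrt k/\delta$.

**(c)** Let $n=\min\{d,m\}$ and $\phi(z)=\Lambda(|z_1|,\dots,|z_n|,0,\dots,0)$, where subscripts now denote coordinates. Any $\psi$ within $\delta$ of $\phi$ satisfies (4) with $\beta=\Lambda$ and $\gamma=0$. Relations (6) and (7) do not involve $R$, so they apply and give
$$4\delta\sqrt n\le\sum_i\mathbb E\,\Delta_ip_i\le n\tau^2\operatorname{Lip}(D\psi)=\frac{16\delta^2}{\Lambda^2}\operatorname{Lip}(D\psi).\qquad\square$$

## Appendix C. Proofs for the I$^{\rm st}$ Layer

**Proof of Theorem 2.** Strong convexity and the optimality conditions give
$$\sigma\|\phi_{\rm I}(z)-\phi_{\rm I}(z')\|\le\|\nabla_xf(z,\phi_{\rm I}(z'))\|\le L\|z-z'\|.$$
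Thus $\phi_{\rm I}$ is $\kappa$-Lipschitz and maps $Z$ into $B_R^m$. Theorem 1(a) and Proposition 2 give the upper bound.

For the lower bound, take, in coordinates,
$$f(z,x)=\frac\sigma2\|x\|^2+\frac\sigma2\|(-x)_+\|^2-\frac L2\sum_{i\le n}z_ix_i.$$
Its gradient is Lipschitz with constant $2\sigma+L/2\le L$. The $i$-th coordinate of its minimizer is $\frac{3\kappa}8z_i+\frac\kappa8|z_i|$ for $i\le n$, and zero otherwise. Apply Proposition 3 with $z_0=0$, $x_0=0$, $\beta=\kappa/8$, and $\gamma=3\beta$. The grid lies in $Z$ because $\tau\sqrt n=32\delta/\kappa\le R/\kappa$. $\square$

**Proof of Proposition 4.** Put $\omega=\delta/\sqrt m$ and $\nu=1/(\sigma\omega^2)$, and take expectations under the density proportional to $e^{-\nu f(z,\cdot)}$. Integration by parts and strong convexity give
$$m=\nu\,\mathbb E[\nabla_xf^\top(x-\phi_{\rm I}(z))]\ge\omega^{-2}\,\mathbb E\|x-\phi_{\rm I}(z)\|^2.$$
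This proves the error bound.

For the derivative bound we may assume $f\in C^2$. Indeed, symmetric mollification preserves $\sigma$ and $L$ and converges uniformly to $f$. The means then converge pointwise, and a bound on $\operatorname{Lip}(D\psi)$ survives pointwise limits.

The density is $\omega^{-2}$-strongly log-concave, so $\operatorname{Var}F\le\omega^2\,\mathbb E\|\nabla_xF\|^2$ (Brascamp and Lieb 1976). Fix unit vectors $u\in\mathbb R^d$ and $u'\in\mathbb R^m$. Let $X$ and $Y$ be the centered versions of $u'^\top x$ and $\partial_uf(z,x)$. Since $Y$ is $L$-Lipschitz in $x$,
$$\mathbb EX^2\le\omega^2,\qquad\mathbb EY^2\le\omega^2L^2,\qquad\mathbb EY^4\le(\mathbb EY^2)^2+4\omega^2L^2\,\mathbb EY^2\le5\omega^4L^4.$$
The Gaussian tails allow us to differentiate twice under the integral, which gives
$$|\partial_u^2(u'^\top\psi)|=\big|\nu^2\,\mathbb E[XY^2]-\nu\,\mathbb E[X\,\partial_u^2f]\big|\le\frac{\sqrt5\,\kappa^2+\kappa}\omega\le\frac{4\kappa^2}{\omega}.$$
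Thus the Hessian of every $u'^\top\psi$ has norm at most $4\kappa^2\sqrt m/\delta$. $\square$

## Appendix D. Proof of Theorem 3

**Step 1: smoothing the constraint term.** The constraints in (2) are linear, so multipliers $\lambda(z)\ge0$ exist and
$$y(z):=-\frac1\sigma\nabla_xf(z,\phi_{\rm II}(z))=\frac1\sigma\sum_l\lambda_l(z)a_l.$$
The first expression is Lipschitz with constant $\Lambda'=\kappa(1+\Lambda)\ge1$. The second lies in a fixed subspace of dimension at most $\min\{m,M\}$, so Theorem 1(a) applies with that output dimension.

If $\Gamma<\infty$, then $y(z)$ also lies in the convex hull of $0$ and the points $\Gamma a_l/\sigma$. We cover this hull by Maurey's argument (Pisier 1981). Let $k=\lceil36s\rceil$. Write a point of the hull as the mean of a random vertex, and average $k$ independent copies. The mean squared error is at most $\Gamma^2/(\sigma^2k)\le(\delta/6)^2$. The possible averages therefore form a $\delta/6$-cover, and the logarithm of their number is at most
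$$\log\binom{M+k}{k}\le k\log\big(e(1+M/k)\big)\le74\,s\log(e+M/s).$$

Taking the better of parts (a) and (b) of Theorem 1, we obtain a $2\Lambda'$-Lipschitz map $\hat y$ on $\mathbb R^d$ with $\|\hat y-y\|\le\delta$ on $Z$ and
$$\operatorname{Lip}(D\hat y)\le C\Lambda'^2\sqrt{\min\{d,m,n(M,s)\}}/\delta.$$

**Step 2: recovering the solution.** Define
$$\psi(z)=\arg\min_{x\in\mathbb R^m}\{f(z,x)+\sigma\hat y(z)^\top x\}.$$
Then $\nabla_xf(z,\psi(z))=-\sigma\hat y(z)$. Strong convexity gives $\|\psi-\phi_{\rm II}\|\le\|\hat y-y\|\le\delta$ on $Z$.

By the implicit function theorem, $\psi$ is continuously differentiable, and at $w=(z,\psi(z))$,
$$\nabla^2_{xx}f(w)\,D\psi(z)=-\nabla^2_{xz}f(w)-\sigma D\hat y(z).\tag{9}$$
Hence $\|D\psi\|\le\kappa+2\Lambda'\le3\Lambda'$, and $z\mapsto w$ is $4\Lambda'$-Lipschitz. Subtracting (9) at two points yields
$$\sigma\|D\psi(z)-D\psi(z')\|\le\rho(1+3\Lambda')\|w-w'\|+\sigma\|D\hat y(z)-D\hat y(z')\|.$$
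Thus $\operatorname{Lip}(D\psi)\le16\Lambda'^2\rho/\sigma+\operatorname{Lip}(D\hat y)$. Proposition 2 completes the proof. $\square$

## Appendix E. Proofs for the Example

**Proof of Theorem 4.**

*Upper bound.* Here $\sigma=1$, $L=2$, $\rho=0$, and $\Lambda\le3$. With $u=z_1-z_3$, the multipliers satisfy $u-\Pi_Pu=\sum_l\lambda_la_l$. Complementary slackness gives
$$r\|\lambda\|_1\le\sum_l\lambda_lc_l=(u-\Pi_Pu)^\top\Pi_Pu\le\|u\|^2/4\le R^2.$$
Apply Theorem 3 with $\Gamma=R^2/r$.

*Lower bound.* Fix $z_3=0$ and put $t_0=R/10$. If $m=1$ or $M=1$, use the single cut $e_1^\top u\le t_0$. Proposition 3, applied along $e_1$ at $t_0e_1$ with $n=1$, $\gamma=\frac12$, and $\beta=-\frac12$, gives $\mu^*\ge R/(32\delta)$.

Now let $m,M\ge2$. Suppose that positive integers $k,q$ satisfy
$$kq+1\le m,\qquad k(2^q-1)+1\le M,\qquad k\le s/1600^2.\tag{10}$$
Write the first $kq+1$ coordinates as $(t,v)$, where $v$ consists of blocks $v^1,\dots,v^k\in\mathbb R^q$. The remaining coordinates are unconstrained and are set to zero at all test points. With $\eta=20r/R\le1$, define $P$ by
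$$\eta(t-t_0)+\frac1{\sqrt q}\sum_{i\in I}v_i^j\le0\qquad(1\le j\le k,\ \ I\subseteq\{1,\dots,q\}).\tag{11}$$
All choices with $I=\emptyset$ give $t\le t_0$, so there are $k(2^q-1)+1$ distinct inequalities. Each holds on the ball of radius $\eta t_0/\sqrt2\ge r$ about the origin. Each is therefore a first-layer cut.

Put $n=kq$ and $\tau=8\delta/\sqrt n$. We claim that
$$\Pi_P(2t_0,v)=(t_0,\ v-v_+)\qquad\text{for all }v\in\{-\tau,0,\tau\}^n.\tag{12}$$
The right side lies in $P$, and subtracting it from $(2t_0,v)$ leaves $(t_0,v_+)$. For any $(t',v')\in P$, apply (11) in block $j$ with $I=\{i:v_i^j=\tau\}$. Since $v_+^\top(v-v_+)=0$, we get
$$t_0(t'-t_0)+v_+^\top\big(v'-(v-v_+)\big)\le(t_0-t')(\eta\tau k\sqrt q-t_0).$$
This is nonpositive, because $t'\le t_0$ and, by (10),
$$\eta\tau k\sqrt q=160\,r\delta\sqrt k/R\le R/10=t_0.$$
The variational inequality for projections now gives (12).

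The test points have norm at most $R/5+8\delta\le R/3$, and $v-v_+=\frac12v-\frac12|v|$. Proposition 3 with $x_0=(t_0,0)$ yields
$$\mu^*(\phi_{\rm II},\delta)\ge R\sqrt{kq}/(32\delta).$$

It remains to choose $k$ and $q$. The hypotheses give $s\ge12000^2$, so the integers
$$k=\min\Big\{m-1,\ M-1,\ \Big\lfloor\frac s{1600^2}\Big\rfloor\Big\},\qquad q=\min\Big\{\Big\lfloor\frac{m-1}k\Big\rfloor,\ \Big\lfloor\log_2\Big(1+\frac{M-1}k\Big)\Big\rfloor\Big\}$$
are positive and satisfy (10). If $k\in\{m-1,M-1\}$, then $kq\ge\min\{m,M\}/2$. Otherwise $s/(2\cdot1600^2)\le k\le s$. In that case, either $kq\ge(m-1)/2$, or
$$q\ge\tfrac12\log_2\Big(1+\frac{M-1}k\Big)\ge\tfrac16\log(e+M/s).$$
The last inequality uses $(M-1)/k\ge1$ and $k\le s$. In every case, $kq\ge\min\{m,n(M,s)\}/C$. $\square$

**Proof of Proposition 5.** Put $\eta=1/150$ and $c=(c_1,\dots,c_M)$. Take the polar decomposition $A=US$, where $U$ has orthonormal columns and $S$ is symmetric with $\|S-I\|\le\eta$. The point $u_0=US^{-1}c$ satisfies $A^\top u_0=c$ and $\|u_0\|\le R/4$.

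For $v\in\mathbb R^M$, the optimality conditions for the projection read
$$\Pi_P(u_0+Uv)=u_0+Uv-A\lambda,\qquad\lambda=(\lambda+Sv-S^2\lambda)_+.$$
The positive part is nonexpansive, so $\|\lambda-v_+\|\le3\eta\|\lambda\|+\eta\|v\|$. This gives $\|\lambda\|\le2\|v\|$, and then
$$\|A\lambda-Uv_+\|\le\eta\|\lambda\|+\|\lambda-v_+\|\le9\eta\|v\|.$$

If $\|v\|\le16\delta$, the last quantity is at most $\delta$, and $u_0+Uv\in B_{R/3}^m$. Every $\delta$-estimate therefore satisfies (4) with $2\delta$ in place of $\delta$, where $z_0=(u_0,0)$, $x_0=u_0$, $\gamma=\frac12$, and $\beta=-\frac12$. The matrix $U$ acts on $z_1$, and $V=U$. Proposition 3 gives $\mu^*\ge R\sqrt M/(64\delta)$. $\square$
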